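# Blind Channel Identification by Stochastic Approximation When the Order Is Overestimated

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normalized blind identification algorithm of Fang and Chen is studied when the assumed channel order is too large by $d\ge1$. The input is stationary and rapidly mixing, the noise is i.i.d. with a density, all moments are finite, and the stepsizes $a_k$ are nonincreasing and nonsummable, with some summable power. The estimate approaches the set of products of the true channel and a scalar polynomial, and we determine how this spurious factor behaves. If $\sum a_k^2<\infty$, it converges to a random polynomial which is a.s. not a monomial. If $\sum a_k^2=\infty$, it asymptotically follows an explicit diffusion whose drift is created by the noise. Suppose that the drift matrix is not symmetric, which for $d\ge2$ excludes at most one noise variance. Then the factor is a.s. equidistributed under a smooth law of full support, and for weak noise this law concentrates on the span of the leading eigenvectors of a Toeplitz pencil. For $d=1$ the spurious zero circulates along the projective line, at a mean speed given by Bessel functions.

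**Key words:** Stochastic approximation, blind identification, overestimated order, noise-induced drift, rotation number.

## 1. Introduction

The cross-relation method [17] identifies a multichannel system from its outputs by seeking the null vector of a data matrix. Recursive versions are given in [2,5]. Fang and Chen [4] proved that a normalized recursion using no noise statistics converges a.s. to the channel $h(z)$, up to scale. Their theorem needs the exact channel order, which is seldom known.

If the order is too large by $d$, the null space consists of all products $f(z)h(z)$ with $\deg f\le d$. Errors in the form of such a common filter are familiar in this field [14]. But *which common filter does the algorithm choose?* The mean dynamics cannot tell, because every $f$ is an equilibrium. To our knowledge the question has not been treated. Under Conditions A1)–A4) below, the answer is as follows.

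1. At the correct order the usual condition $\sum a_k^2<\infty$ is not needed. For $d\ge1$ it is necessary and sufficient for convergence, provided that $d\ge3$ or that an explicit matrix $\Gamma$ is not symmetric. For $d\ge 1$, convergence to the true channel or a delay of it always has probability zero.
2. If $\sum a_k^2=\infty$, the factor follows a diffusion with drift matrix $\Gamma$ in the time $\sum_{i\le k}a_i^2$. If $\Gamma$ is not symmetric, every unit vector $fh$ is a limit point, and the estimates have an a.s. limiting distribution.
3. As the noise variance tends to zero, this distribution selects the leading eigenvectors of a matrix built from the channel and the output correlations.
4. For $d=1$, in the setting of item 2, the spurious zero keeps circulating. Its mean speed is found in closed form.

The closest general theory concerns slow motion along a manifold of equilibria [8], and was applied in [11] to stochastic gradient descent with independent samples. Drift of LMS filters in unexcited directions is studied in [15]. If successive data windows were independent, $\Gamma$ would vanish, and the motion would be independent of the input and of second order in the noise variance. Overlapping windows create a drift of *first* order, and this drift is responsible for items 3 and 4.

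We use perturbed test functions as in [9], and identify limits of weighted empirical measures as in [10]. For $d=1$ the diffusion turns out to be the phase of the Dirac equation with white-noise mass, whose rotation number is known [1,13]; a short derivation is included.

Section 2 describes the algorithm. Section 3 gives the conditions and the lemmas, and Section 4 the theorems. Section 5 contains concluding remarks. A lemma used to exclude the unstable equilibria is proved in the Appendix.

## 2. Recursive Algorithm with Overestimated Order

A scalar input $s_k$ is observed by $p\ge2$ sensors through

$$y_k=x_k+\xi_k,\qquad x_k=\sum_{i=0}^{L_0}h_is_{k-i}\in\mathbb R^p .$$

We scale the input so that $\sum\|h_i\|^2=1$. The assumed order is $L=L_0+d$ with $d\ge0$, and $n=p(L+1)$.

A vector $g=(g_0,\dots,g_L)\in\mathbb R^n$ is identified with the polynomial $g(z)=\sum g_iz^i$. An integral without a differential denotes the average over $z=e^{i\theta}$, so that $\langle g',g\rangle=\int g'^*g$. On the unit circle put

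$$w=\|h(z)\|^2=\sum_lw_lz^l,\qquad w_0=1,\quad w_{-l}=w_l .$$

For $x,v\in\mathbb R^p$ let $N(x)v=x\wedge v=(x^{(j)}v^{(i)}-x^{(i)}v^{(j)})_{i<j}$. Then

$$N(x)^\top N(\xi)v=(x^\top\xi)v-(x^\top v)\xi. \tag{1}$$

Let $\Psi_k=(N(y_k),\dots,N(y_{k-L}))$, and define $\Phi_k$ and $\Xi_k$ in the same way from $x$ and $\xi$. With $A_k=\Psi_k^\top\Psi_k$, the algorithm of [4] is

$$\tilde u_k=u_{k-1}-a_kA_ku_{k-1},\qquad u_k=\tilde u_k/\|\tilde u_k\|, \tag{2}$$

where $u_0$ is an arbitrary nonrandom unit vector.

Let $\mathcal K=\{fh: f\in\mathbb R[z],\ \deg f\le d\}$. Denote by $\Pi$ the orthogonal projection onto $\mathcal K$ and by $\mathbb S$ the unit sphere of $\mathcal K$. We use two time scales,

$$\tau_k=\sum_{i\le k}a_i,\qquad t_k=\sum_{i\le k}a_i^2 .$$

## 3. Auxiliary Lemmas

The following conditions are assumed throughout.

A1) $\{s_k\}_{k\in\mathbb Z}$ is strictly stationary, with mean zero, positive variance and all moments finite. Its strong mixing coefficients $\alpha(j)$ decay faster than every power of $j$.

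A2) The components $\xi_k^{(i)}$ are i.i.d. and independent of the input. They have a density, mean zero, variance $c$, and all moments finite.

A3) The components of $h(z)$ have no common zero, and $h_{L_0}\ne0$.

A4) $a_k>0$ is nonincreasing, $\sum a_k=\infty$, and $\sum a_k^q<\infty$ for some $q>1$.

Compared with [4], boundedness is dropped, while stationarity, zero mean, a mixing rate and a noise density are added. Gaussian ARMA inputs and Gaussian noise are covered. So are subchannels with common zeros, since their common factor can be absorbed in the input.

The fourth cumulant $\kappa$ of the noise satisfies $\kappa>-2c^2$. The matrices $I-a_kA_k$ are a.s. invertible, because their determinants are nonzero polynomials in observations having a density.

**LEMMA 1.** *$EA_k=C+(p-1)cI$, where $C=E\Phi_k^\top\Phi_k$ has kernel $\mathcal K$. Moreover, $\Phi_kg=0$ for $g\in\mathcal K$.*

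*Proof.* The mean follows from (1). The sequence $\Phi_kg$ is the input filtered by $h\wedge g$, and the input has a nonzero spectral density. Hence $Cg=0$ if and only if $h\wedge g\equiv0$. By A3) this means $g\in\mathcal K$. □

We now define the limiting diffusion. Call an operator $T$ on $\mathcal K$ *Toeplitz* if $\langle z^ih,Tz^jh\rangle$ depends only on $i-j$. With $R_j=Ex_jx_0^\top$, define Toeplitz operators by

$$\langle g',\Gamma_1g\rangle=(L+1)\sum_{j\ge1}\int z^j\,g'^*\{(\operatorname{tr}R_j)I+(p-2)R_j\}\,g, \tag{3}$$

$$\langle g',\Gamma_2g\rangle=(p-1)\sum_{j\ge1}\int z^{2j}\,g'^*g,\qquad \Gamma=c\,\Gamma_1+c^2\,\Gamma_2 . \tag{4}$$

Only terms with $j\le L$ contribute. Write $\gamma_{i-j}=\langle z^ih,\Gamma z^jh\rangle$.

Let $\mathcal T$ be the space of symmetric Toeplitz operators. For $T\in\mathcal T$, the number $\langle f'h,Tfh\rangle$ is a linear functional $T[\phi]$ of $\phi=\operatorname{Re}(f\bar f')$. This identifies $\mathcal T$ with the dual of the space of cosine polynomials of degree at most $d$. On that space put

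$$Q(\phi)=2(p-1)c^2\int\phi^2w^2+\kappa\sum_{i=1}^p\Big(\int\phi\,(w-|h^{(i)}|^2)\Big)^2. \tag{5}$$

The functions $w-|h^{(i)}|^2$ lie between $0$ and $w$ and add up to $(p-1)w$. Thus the sum in (5) is at most $(p-1)\int\phi^2w^2$, and $Q$ is positive definite.

Let $B_t$ be the Brownian motion in $\mathcal T$ with $EB_1[\phi]^2=Q(\phi)$. Consider the Itô equation

$$dX_t=\Gamma X_t\,dt+dB_t\,X_t \tag{6}$$

on $\mathcal K$. Its direction $X_t/\|X_t\|$ is a diffusion on $\mathbb S$, whose generator is denoted by $\mathcal L$.

**LEMMA 2.** *Let $W_k=A_k-EA_k$. Then $\sum_{j\ge1}\Pi E\{W_jW_0\}\Pi=\Gamma$ on $\mathcal K$. The sum over all lags of the covariances of $\{\Pi W_k\Pi\}$ equals the covariance of $B_1$.*

*Proof.* For $g\in\mathcal K$,

$$W_kg=\Phi_k^\top\Xi_kg+(\Xi_k^\top\Xi_k-(p-1)cI)g.$$

We compute $E\langle W_jg',W_0g\rangle$ for $g,g'\in\mathcal K$ and $j\ge1$. The mixed terms vanish because $Es_k=0$.

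The terms containing the input give

$$\sum_{i,a,b}E\big\langle N(x_{j-i})^\top N(\xi_{j-a})g'_a,\ N(x_{-i})^\top N(\xi_{-b})g_b\big\rangle ,$$

where only $a=b+j$ contributes. By (1), for fixed $x,x',v,v'$,

$$E\langle N(x')^\top N(\xi_0)v',N(x)^\top N(\xi_0)v\rangle=c\{(x'^\top x)(v'^\top v)+(p-2)(x'^\top v')(x^\top v)\}.$$

Each of the $L+1$ values of $i$ gives the same expectation. Summing over $j$ yields $c\langle g',\Gamma_1g\rangle$.

The pure noise terms are covariances between $N(\xi_{j-i})^\top N(\xi_{j-a})g'_a$ and $N(\xi_{-i})^\top N(\xi_{-b})g_b$. They vanish unless the two unordered pairs of time indices agree. Since $j\ne0$, this forces $b=i-j$ and $a=i+j$. For independent noise vectors $\xi,\eta$, (1) gives

$$E\langle N(\xi)^\top N(\eta)v',N(\eta)^\top N(\xi)v\rangle=(p-1)c^2\,v'^\top v.$$

This yields $c^2\langle g',\Gamma_2g\rangle$.

For the second assertion take $g=fh$, $g'=f'h$, $\phi=\operatorname{Re}(f\bar f')$ and $\hat\xi=\sum_{k=1}^m\xi_kz^k$. By Parseval's identity, $\sum_{k=1}^m\langle g',A_kg\rangle$ differs by a term bounded in $L^2$ from

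$$\int\phi\;\hat\xi^*(wI-hh^*)\hat\xi .$$

A quadratic form in the noise components with symmetric matrix $M$ has variance $2c^2\operatorname{tr}M^2+\kappa\sum M_{ii}^2$. Since $\operatorname{tr}(wI-hh^*)^2=(p-1)w^2$, the variance here is $mQ(\phi)+O(1)$. The same calculation applies to linear combinations of such forms. □

We use three standard facts about diffusions with smooth coefficients on a compact manifold.

- Suppose that the noise fields and their iterated brackets with all the Stratonovich fields span each tangent space. Then the transition laws have smooth densities, and distinct ergodic laws have disjoint supports (Hörmander's theorem [6] and the strong Feller property).
- The support of an invariant law is mapped into itself by the flows obtained on replacing the noise by controls (the support theorem [6]).
- A law $\Lambda$ with $\int\mathcal LF\,d\Lambda=0$ for all smooth $F$ is invariant (Echeverría's theorem, [3, Theorem 4.9.17]).

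**LEMMA 3.** *Let $d\ge1$.*

1. *If $\Gamma$ is not symmetric, then $\mathcal L$ has smooth transition densities and a unique invariant law $\Lambda$. This law has a smooth density and support $\mathbb S$.*
2. *In all cases, a point mass at $fh$ can be invariant only if $d\le2$ and $f$ is proportional to $1\pm z$ or $1-z^2$.*
3. *If $d\ge2$, then $\Gamma_2$ is not symmetric. Hence $\Gamma$ is symmetric for at most one $c>0$.*

*Proof.* The reversal $J:fh\mapsto z^df(1/z)h$ is an orthogonal involution of $\mathcal K$, with nonzero eigenspaces $\mathcal K_\pm$. Every Toeplitz operator satisfies $JTJ=T^\top$. Thus $\mathcal T$ preserves $\mathcal K_\pm$, while $\Omega=(\Gamma-\Gamma^\top)/2$ maps each of them into the other. We claim that the Lie algebra generated by $\mathcal T$ is

$$\mathfrak g=\mathfrak{gl}(\mathcal K_+)\oplus\mathfrak{gl}(\mathcal K_-). \tag{7}$$

The number $e^{-id\theta/2}f(e^{i\theta})$ is real on $\mathcal K_+$ and imaginary on $\mathcal K_-$. So the element $\phi\mapsto\phi(\theta)$ of $\mathcal T$ has the form

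$$T_\theta=k_\theta^+k_\theta^{+\top}+k_\theta^-k_\theta^{-\top}.$$

The curves $k_\theta^\pm$ are analytic and span $\mathcal K_\pm$, and $k_0^-=0\ne k_0^+$.

Suppose that the restriction of $\mathfrak g$ to $\mathcal K_\pm$ contains $\mathfrak{gl}(V)$ for a nonzero subspace $V$. This holds for the line through any nonzero $k_\theta^\pm$. If $V\ne\mathcal K_\pm$, analyticity gives some $k_\theta^\pm=e+e'$ with $0\ne e\in V$ and $0\ne e'\perp V$. Bracketing once and twice with the projection onto $V$ isolates $ee'^\top$ and $e'e^\top$. Together with $\mathfrak{gl}(V)$, these generate $\mathfrak{gl}(V\oplus\mathbb Re')$. By induction, both restrictions are onto.

Consequently $\mathfrak g\cap\mathfrak{gl}(\mathcal K_+)$ is an ideal of $\mathfrak{gl}(\mathcal K_+)$. It contains $T_0$, which has rank one and nonzero trace, so it is the whole algebra. This proves (7).

The Stratonovich drift of (6) is $\Omega$ plus an element of $\mathfrak g$. If $\Omega\neq0$, its brackets with the projection onto $\mathcal K_+$ isolate its two nonzero off-diagonal blocks. With $\mathfrak g$ they generate $\mathfrak{gl}(\mathcal K)$, so Hörmander's condition holds.

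Next we use a control argument of the kind found in [7]. Large controls show that the support of any invariant law is preserved by $\exp\mathfrak g$. By Trotter's formula it is preserved by $e^{t\Omega}$ for $t\ge0$. These rotations accumulate at the identity as $t\to\infty$, so it is preserved for $t<0$ too. If $\Omega\ne0$, the support is therefore preserved by $GL^+(\mathcal K)$ and equals $\mathbb S$. This proves part 1.

An invariant point mass must be at a common eigenvector of $\mathfrak g$. By (7), such a vector spans a one-dimensional $\mathcal K_\pm$, which gives part 2. Finally,

$$\langle z^2h,\Gamma_2h\rangle-\langle h,\Gamma_2z^2h\rangle=(p-1)\sum_{j\ge1}(w_{2j-2}-w_{2j+2})=(p-1)(1+w_2)>0,$$

which gives part 3. □

Call a sequence $\eta_k$ *regular* if it is a fixed measurable function of $\{(s_{k+i},\xi_{k+i})\}_{i\in\mathbb Z}$ and has all moments finite. It is then stationary and ergodic, and a.s.

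$$a_k\eta_k\to0,\qquad \sum_k(a_{k-1}-a_k)\|\eta_k\|<\infty,\qquad \frac1{t_k}\sum_{i\le k}a_i^2\eta_i\to E\eta_0\ \text{ if }t_k\to\infty. \tag{8}$$

The first two statements follow from A4) by taking expectations. The third follows from the ergodic theorem and Abel summation.

Let $\mathcal F_k=\sigma\{s_i,\xi_i:i\le k\}$. By [12, Lemma 2.1], entrywise and for $j>2L$,

$$\|E(W_{k+j}|\mathcal F_k)\|_r\le6\,\alpha(j-2L)^{1/(2r)}\|W_0\|_{2r}.$$

Hence $U_k=\sum_{j\ge1}E(W_{k+j}|\mathcal F_k)$ is regular, and

$$W_k=\Delta_k+U_{k-1}-U_k \tag{9}$$

with regular martingale differences $\Delta_k$. Put $k_j=\min\{k:\tau_k\ge j\}$ and

$$G_{m,k}=e^{(p-1)c(\tau_k-\tau_m)}(I-a_kA_k)\cdots(I-a_{m+1}A_{m+1}).$$

**LEMMA 4.** *The following hold a.s.*

1. *For each $m$ there is a proper subspace $\mathcal S_m\subset\mathbb R^n$, determined by $\{A_k\}_{k>m}$, on which $G_{m,k}\to0$. For $g\notin\mathcal S_m$, the direction of $G_{m,k}g$ approaches $\mathbb S$.*
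2. *For all large $j$, $\|\Pi G_{k_j,k}g\|\ge\frac12\|G_{k_j,k}g\|$ for every $g\in\mathcal K$ and $k\ge k_j$.*

*Proof.* We first show that

$$\max_{k_j<k\le k_{j+1}}\Big\|\sum_{k_j<i\le k}a_iW_i\Big\|\to0\quad\text{a.s.} \tag{10}$$

Insert (9). By Burkholder's inequality, the martingale part has $2q$-th moment $O(a_{k_j}^q)$, which is summable in $j$. The other part tends to zero by summation by parts and (8).

The same argument applies to $\|W_i\|-E\|W_i\|$. Thus the sums of $a_i\|W_i\|$ over the blocks $(k_j,k_{j+1}]$ are bounded, and so is the total variation of $G_{k_j,k}$ on a block. Summation by parts, (10) and Gronwall's inequality now give

$$\epsilon_j:=\max_{k_j\le k\le k_{j+1}}\|G_{k_j,k}-e^{-(\tau_k-\tau_{k_j})C}\|\to0 . \tag{11}$$

Let $r=\|\Pi g\|$ and $v=\|g-\Pi g\|$. For large $j$, one block changes these to $r',v'$ with

$$|r'-r|\le\epsilon_j(r+v),\qquad v'\le\lambda v+\epsilon_j(r+v),$$

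where $\lambda<1$ is fixed. Hence the cone $\{v\le r\}$ is invariant from some block on.

An orbit that enters the cone after that block satisfies $v/r\to0$ and $\log r=o(j)$. An orbit that never enters it decays exponentially in $j$. Let $\mathcal S_m$ be the space of vectors with exponentially decaying orbits. It is proper because the factors are invertible. By (11), both assertions extend to the interiors of the blocks. □

We shall use test functions $F(g)=F_0(\Pi g)$ of three kinds:

- (a) $F_0$ is smooth on $\mathcal K\setminus\{0\}$ and constant on rays;
- (b) $F_0=\log\|\cdot\|$;
- (c) $d=1$ and $F_0$ is the polar angle, lifted along the orbit by taking the smallest increments.

In each case $\nabla F$ is single-valued and homogeneous of degree $-1$, and $\nabla F^\top C=0$. Put

$$Y_k(u)=\tfrac12\nabla^2F(u)[A_ku,A_ku]+\nabla^2F(u)[U_ku,A_ku]+\nabla F(u)^\top U_kA_ku .$$

**LEMMA 5.** *Fix $m_0$ and a nonrandom $g\neq0$. Let $v_k=G_{m_0,k}g$, $u_k=v_k/\|v_k\|$ and $b_k=a_k\nabla F(u_k)^\top U_ku_k$. There are a regular sequence $\eta_k$, depending only on $F$, and a martingale $M_k$ with $|M_k-M_{k-1}|\le a_k\eta_k$, such that*

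$$F(v_k)-F(v_{k-1})=M_k-M_{k-1}+b_k-b_{k-1}+a_k^2Y_k(u_{k-1})+O\big((a_k^3+a_{k-1}-a_k)\eta_k\big) \tag{12}$$

*whenever $\|\Pi u_{k-1}\|\ge\frac12$ and $a_k\|A_k\|\le\frac14$.*

*Let $F$ be of kind (a) or (c), and let $\epsilon>0$. There is a regular $\zeta_k\ge0$ with $E\zeta_0\le\epsilon$ such that, a.s. on $\{g\notin\mathcal S_{m_0}\}$, for all large $m$ and all $k>m$,*

$$\Big|F(u_k)-F(u_m)-(M_k-M_m)-\sum_{m<i\le k}a_i^2\,\mathcal LF_0(\Pi u_{i-1})\Big|\le\epsilon+\sum_{m<i\le k}a_i^2\zeta_i , \tag{13}$$

*where $\mathcal LF_0$ is extended to be constant on rays.*

*Proof.* Write $u=u_{k-1}$. The exponential factor in $G_{m_0,k}$ cancels the first-order contribution of $(p-1)cI$. So Taylor's formula gives

$$F(v_k)-F(v_{k-1})=-a_k\nabla F(u)^\top W_ku+\tfrac12a_k^2\nabla^2F(u)[A_ku,A_ku]+O(a_k^3\|A_k\|^3).$$

Insert (9), and set

$$M_k-M_{k-1}=-a_k\nabla F(u)^\top\Delta_ku\;1_{\{\|\Pi u\|\ge1/2\}}.$$

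The term containing $U_{k-1}$ is $-b_{k-1}+O((a_{k-1}-a_k)\eta_k)$. The function $v\mapsto\nabla F(v)^\top U_kv$ is constant on rays. Expanding it between $u$ and $u-a_kA_ku$ shows that the term containing $U_k$ is

$$b_k+a_k^2\big\{\nabla^2F(u)[U_ku,A_ku]+\nabla F(u)^\top U_kA_ku\big\}+O(a_k^3\eta_k).$$

This proves (12).

Now fix a nonrandom $u\in\mathbb S$ and let $F$ be of kind (a) or (c). Then $A_ku=(p-1)cu+W_ku$ and $\nabla^2F(u)[u,u]=0$. By Lemma 2,

$$EY_0(u)=\tfrac12\sum_{j\in\mathbb Z}E\nabla^2F(u)[W_ju,W_0u]+\sum_{j\ge1}\nabla F(u)^\top E\{W_jW_0\}u=\mathcal LF_0(u). \tag{14}$$

It remains to replace $Y_i$ by its mean. Write $Y_i(u)=Z_i^\top\chi(u)$, where $Z_i$ is regular and $\chi$ is smooth on $\{\|u\|=1,\ \|\Pi u\|\ge\frac12\}$. Let $\bar Z_i=l^{-1}(Z_i+\dots+Z_{i+l-1})$. By ergodicity, $E\|\bar Z_0-EZ_0\|$ is as small as we please for large $l$. Also $Z_i-\bar Z_i=V_i-V_{i+1}$ with $V_i$ regular.

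Summation by parts bounds $|\sum a_i^2(V_i-V_{i+1})^\top\chi(u_{i-1})|$ by two boundary terms plus a constant times

$$\sum\|V_i\|\big(a_{i-1}-a_i+a_i^2\|u_{i-1}-u_{i-2}\|\big).$$

Sum (12) over $m<i\le k$. By (8), all boundary terms and all terms containing $a_{i-1}-a_i$ contribute $o(1)$ as $m\to\infty$, uniformly in $k$. Moreover $\|u_i-u_{i-1}\|\to0$ by (8), and $\operatorname{dist}(u_i,\mathbb S)\to0$ by Lemma 4.

In view of (14), the remaining error is at most

$$\sum a_i^2\big(K\|\bar Z_i-EZ_0\|+o(1)\eta_i'\big),$$

with $K$ independent of $l$ and $\eta_i'\ge0$ regular. Take $\zeta_i=K\|\bar Z_i-EZ_0\|+\delta\eta_i'$, first with $l$ large and then with $\delta$ small. □

## 4. Main Results

We begin with the attraction to $\mathbb S$ and the case of square summable stepsizes.

**THEOREM 1.** *Assume A1)–A4). For every $u_0$, $\operatorname{dist}(u_k,\mathbb S)\to0$ a.s. If $d=0$, then $u_k$ converges a.s. to $h$ or $-h$. If $\sum a_k^2<\infty$, then $u_k$ converges a.s. to some $f_\infty h\in\mathbb S$, and*

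$$P\{f_\infty h\in\mathcal K'\}=0\quad\text{for every proper subspace }\mathcal K'\subset\mathcal K .$$

*In particular, for $d\ge1$ the polynomial $f_\infty$ is a.s. not a monomial.*

*Proof.* Let $m_*$ be as in Lemma 6 of the Appendix. That lemma gives $u_{m_*}\notin\mathcal S_{m_*}$ a.s., so the first assertion follows from Lemma 4. The second follows because $u_k-u_{k-1}\to0$.

Let $\sum a_k^2<\infty$, and fix $m$ and $g$. On $\{g\notin\mathcal S_m\}$ the sum of (12) converges a.s., by (8) and the martingale convergence theorem. Apply this to $\log\|\Pi\cdot\|$ and to the coordinates of $\Pi\cdot/\|\Pi\cdot\|$. It follows that $G_{m,k}g$ converges to a nonzero vector of $\mathcal K$. On $\{g\in\mathcal S_m\}$ it tends to zero. Hence $G_{m,\infty}=\lim_kG_{m,k}$ exists and has range in $\mathcal K$, and $u_k$ converges.

Next take $g\in\mathbb S$ and $m=k_j\to\infty$. By part 2 of Lemma 4, with probability tending to one (12) holds at every step after $m$. Its sum tends to zero in probability, so $G_{m,\infty}g\to g$ in probability. The rank of $G_{m,\infty}$ does not depend on $m$, and therefore equals $d+1$ a.s.

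The preimage of $\mathcal K'$ under $G_{m_*,\infty}$ is thus a proper subspace determined by $\{A_k\}_{k>m_*}$. By Lemma 6 it a.s. does not contain $u_{m_*}$. □

For slower stepsizes put $u(t)=u_k$ when $t_k\le t<t_{k+1}$.

**THEOREM 2.** *Assume A1)–A4), $d\ge1$ and $\sum a_k^2=\infty$. For every $u_0$ the following hold.*

1. *The processes $u(T+\cdot)$ are tight as $T\to\infty$. Every weak limit is distributed as the direction of a solution of (6).*
2. *If $\Gamma$ is not symmetric, then a.s.*
$$\frac1{t_k}\sum_{i\le k}a_i^2\,\delta_{u_{i-1}}\Longrightarrow\Lambda, \tag{15}$$
*and the set of limit points of $\{u_k\}$ is all of $\mathbb S$.*
3. *In all cases, a.s. $u_k$ converges to none of the vectors $\pm z^ih$. If $d\ge3$, it a.s. does not converge.*

*Proof.* By the proof of Theorem 1, (13) holds a.s. for the sequence (2).

On a bounded interval of the time $t$, the right-hand side of (13) has mean $O(\epsilon)$. Hence the left-hand side tends to zero uniformly, in probability. Burkholder's inequality gives $E|M_k-M_m|^4\le K(t_k-t_m)^2$. Taking coordinate functions for $F$ proves tightness, with continuous limits in $\mathbb S$. The same moment bound shows that every limit solves the martingale problem for $\mathcal L$. This proves part 1.

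Since $\sum a_k^2/t_k^2<\infty$, we have $M_k/t_k\to0$ a.s. Divide (13) by $t_k$, use (8), and let $\epsilon\to0$. For $F$ of kind (a) or (c) this gives

$$\frac{F(u_k)}{t_k}-\frac1{t_k}\sum_{m<i\le k}a_i^2\,\mathcal LF_0(\Pi u_{i-1})\to0\quad\text{a.s.} \tag{16}$$

Apply (16) to a countable family of smooth functions dense in $C^2(\mathbb S)$. By Echeverría's theorem, a.s. every limit point of the measures in (15) is invariant for $\mathcal L$. Parts 2 and 3 now follow from Lemma 3. □

By uniqueness, $\Lambda$ is symmetric under $u\mapsto-u$. So in the case of part 2, averaging does not help: the weighted mean of the estimates tends to zero.

We next ask where $\Lambda$ lies when the noise is weak. Fix the input and the law of $\xi_k/\sqrt c$, and write $\Lambda_c$ for $\Lambda$. Let $\mathcal E$ be the real span of the real and imaginary parts of the eigenvectors of $\Gamma_1$ whose eigenvalues have the largest real part. In terms of $f$, these are eigenvectors of the Toeplitz pencil

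$$\big(\langle z^ih,\Gamma_1z^jh\rangle-\lambda w_{i-j}\big)_{i,j=0}^d .$$

**THEOREM 3.** *Assume A1)–A3) and $d\ge1$. Suppose that $\Gamma_1$ and $\Gamma_2$ are not both symmetric, as is always the case for $d\ge2$. Then every limit point of $\Lambda_c$ as $c\to0$ is carried by $\mathcal E\cap\mathbb S$ and is invariant under the flow induced by $e^{t\Gamma_1}$.*

*Proof.* For small $c$ the matrix $\Gamma$ is not symmetric. After speeding up time by $1/c$, equation (6) becomes

$$dX=(\Gamma_1+c\Gamma_2)X\,dt+\sqrt c\,dB^0X,$$

where the law of $B^0$ does not depend on $c$. Letting $c\to0$ in the stationarity equation shows that each limit point is invariant under the flow.

Let $\mathcal E_1$ be the sum of the generalized eigenspaces of $\Gamma_1$ with largest real part. By the Jordan form, the direction of each nonzero orbit in $\mathcal E_1$ approaches $\mathcal E$. It therefore suffices to prove concentration on $\mathcal E_1$, and we may assume $\mathcal E_1\ne\mathcal K$.

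Let $P_1$ be the spectral projection of $\Gamma_1+c\Gamma_2$ that continues $\mathcal E_1$, and let $P_2=I-P_1$. Both are analytic in $c$ near zero. Let $X_0$ be any unit vector and put $m_i(t)=E\|P_iX_t\|^2$. In a Euclidean norm adapted to $\Gamma_1$, Itô's formula gives, for small $c$,

$$\dot m_1\ge2\lambda_1m_1,\qquad \dot m_2\le2\lambda_2m_2+Kc\,m_1,\qquad\lambda_2<\lambda_1, \tag{17}$$

with constants independent of $c$.

The number $m_1(1)$ is a quadratic form in $X_0$. This form is analytic in $c$ at zero, because the second moments satisfy a linear differential equation. It is positive definite for small $c>0$, by the densities in Lemma 3. Its determinant thus vanishes at zero to finite order at most. Hence $m_1(1)\ge c^{l}$ for some $l$, uniformly in $X_0$.

By (17), there is an integer $T=O(\log(1/c))$, independent of $X_0$, such that $m_2(T)\le K'c\,m_1(T)$. Moreover, $m_1(T)^{-1}$ and $E\|X_T\|^4$ are bounded by powers of $1/c$.

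Fix $\delta>0$ and let $\mathcal C=\{\|P_2X\|\le\delta\|P_1X\|\}$. For small $c$,

$$E\{\delta^2\|P_1X_T\|^2-\|P_2X_T\|^2\}\ge\tfrac12\delta^2m_1(T).$$

The Cauchy–Schwarz inequality gives $P\{X_T\in\mathcal C\}\ge c^{l'}$ for some $l'$ and every $X_0$.

On the other hand, $e^{\Gamma_1+c\Gamma_2}$ maps $\mathcal C$ into a cone that is narrower by a fixed factor. The time-one solution matrix differs from it by $O(\sqrt c)$ in every $L^r$. Thus, for $X_0\in\mathcal C$, we have $P\{X_T\notin\mathcal C\}=O(c^r)$ for every $r$.

In equilibrium, the probabilities of entering and of leaving $\mathcal C$ between times $0$ and $T$ are equal. Therefore $c^{l'}\Lambda_c(\mathbb S\setminus\mathcal C)=O(c^r)$ for every $r$. Since $\delta$ is arbitrary, the theorem follows. □

If a simple real eigenvalue is leading, the theorem singles out one common filter up to sign, whatever the initial value. Occasionally this filter is harmless.

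**COROLLARY.** *Let $p=2$ in the setting of Theorem 3. If the channel is lossless, that is, $w\equiv1$, and $Es_1s_0\ne0$, then $\Lambda_c\Rightarrow\frac12(\delta_{z^dh}+\delta_{-z^dh})$. If the channel is not lossless, and $\psi=(\operatorname{tr}R_1,\dots,\operatorname{tr}R_L)$ lies outside $d+1$ proper subspaces of $\mathbb R^L$ determined by $h$, then no limit point of $\Lambda_c$ has an atom at any $\pm z^ih$.*

*Proof.* By (3),

$$\langle z^lh,\Gamma_1z^ih\rangle=(L+1)\sum_j\psi_jw_{i+j-l}.$$

In the lossless case the $z^ih$ are orthonormal and $\psi_1=Es_1s_0$. Then $\Gamma_1$ is strictly triangular with nonzero first subdiagonal, so $\mathcal E=\mathbb Rz^dh$.

An atom of a flow-invariant law is at an eigenvector of $\Gamma_1$. For fixed $i$, the condition that $z^ih$ be an eigenvector is linear in $\psi$. Suppose it holds for every $\psi$. Taking $\psi=(1,0,\dots,0)$ forces $i=d$. Taking the $j$-th coordinate vector and $l=d,d-1$ then gives $w_{j+1}=w_jw_1$ for $1\le j\le L$. Since $w_{L+1}=0$, this forces $w\equiv1$. □

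Finally let $d=1$. Put $\rho=w_1=\sum h_i^\top h_{i+1}$ and

$$e_\pm=\frac{(1\pm z)h}{\sqrt{2(1\pm\rho)}},\qquad \phi_\pm=\frac{1\pm\cos\theta}{1\pm\rho}.$$

Write $\Pi u_k/\|\Pi u_k\|=e_+\sin\varphi_k+e_-\cos\varphi_k$, with the angle lifted as in (c). The zero $z_k\in\mathbb R\cup\{\infty\}$ of the spurious factor satisfies

$$\frac{z_k-1}{z_k+1}=\sqrt{\frac{1-\rho}{1+\rho}}\,\tan\varphi_k .$$

So $\varphi_k/\pi$ counts the net circuits of this zero along the projective line. Define

$$\omega=\frac{\gamma_1-\gamma_{-1}}{2\sqrt{1-\rho^2}},\qquad \sigma^2=Q(\phi_+-\phi_-),\qquad \mu=\frac{\gamma_1+\gamma_{-1}-2\rho\gamma_0}{1-\rho^2}-\frac{Q(\phi_+)-Q(\phi_-)}2 .$$

**THEOREM 4.** *Assume A1)–A4), $d=1$, $\sum a_k^2=\infty$ and $\omega\ne0$. Then for every $u_0$, a.s.*

$$\lim_{k\to\infty}\frac{\varphi_k}{\pi t_k}=\frac{\sigma^2\operatorname{sgn}\omega}{2\pi^2\,\big(J_\nu(y)^2+Y_\nu(y)^2\big)},\qquad \nu=\frac{2|\mu|}{\sigma^2},\quad y=\frac{4|\omega|}{\sigma^2}, \tag{18}$$

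*where $J_\nu$ and $Y_\nu$ are the Bessel functions of the first and second kinds.*

*Proof.* By (15) and (16), $\varphi_k/t_k\to\int\mathcal L\varphi\,d\Lambda$ a.s. Changing the sign of $e_+$ if necessary, assume $\omega>0$. In the basis $e_\pm$, equation (6) reads

$$dX_\pm=\Big(\frac{2\gamma_0\pm(\gamma_1+\gamma_{-1})}{2(1\pm\rho)}X_\pm\pm\omega X_\mp\Big)dt+X_\pm\,dB[\phi_\pm].$$

On a quadrant where $\tan\varphi$ has sign $\pm$, use the increasing coordinate $v=\pm\log|\tan\varphi|$. By Itô's formula, it has drift $2\omega\cosh v\pm\mu$ and variance rate $\sigma^2$.

The smooth invariant density has a constant probability flux $\jmath$ around the circle, and $\int\mathcal L\varphi\,d\Lambda=2\pi\jmath$. In the coordinate $v$, the density $q$ satisfies

$$(2\omega\cosh v\pm\mu)q-\tfrac12\sigma^2q'=\jmath.$$

The nonzero homogeneous solutions are not integrable. Hence

$$q(v)=\frac{2\jmath}{\sigma^2}\int_v^\infty\exp\Big\{-\frac2{\sigma^2}\big[2\omega(\sinh v'-\sinh v)\pm\mu(v'-v)\big]\Big\}dv'.$$

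To integrate $q$, put $v'-v=2s$ and $v'+v=2r$, and use $\int_{\mathbb R}e^{-x\cosh r}dr=2K_0(x)$. Adding the four quadrants gives

$$1=\frac{32\jmath}{\sigma^2}\int_0^\infty K_0(2y\sinh s)\cosh(2\nu s)\,ds .$$

By Nicholson's formula [16, §13.73], the integral equals $\frac{\pi^2}8\big(J_\nu(y)^2+Y_\nu(y)^2\big)$. The limit in (18) is $2\jmath$, which completes the proof. □

For two sensors and a white input of unit variance, the sums in (3) and (4) telescope to

$$\gamma_1-\gamma_{-1}=c\rho\,(L+1+c).$$

The zero then circulates whenever $\rho\ne0$, in the direction given by the sign of $\rho$.

For weak noise, write $\omega=c\omega_1+O(c^2)$ and $\mu=c\mu_1+O(c^2)$, and suppose $\omega_1\ne0$. Since $\sigma^2$ is proportional to $c^2$, the asymptotics in [16, Chapters 7, 8] give three regimes for the absolute value of (18). Each occurs with $p=2$.

| Condition | Speed as $c\to0$ | Example |
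|---|---|---|
| $\mu_1^2<4\omega_1^2$ | $\sim c\sqrt{4\omega_1^2-\mu_1^2}\,/(2\pi)$ | $L_0=1$, white input, $\rho\ne0$ |
| $\mu_1^2=4\omega_1^2$ | of order $c^{4/3}$ | lossless channel, $Es_1s_0\ne0$ |
| $\mu_1^2>4\omega_1^2$ | $e^{-\Theta(1/c)}$ | $L_0=1$, $\operatorname{tr}R_1=0$, $\rho\operatorname{tr}R_2\ne0$ |

## 5. Concluding Remarks

White noise of equal variance shifts the mean of $A_k$ by a multiple of the identity, which is why the algorithm needs no noise statistics. When the order is overestimated, the noise nevertheless governs the spurious factor through the correlations between overlapping windows. Its mean effect is to pass the estimate through the strictly causal filters in (3) and (4) and project the result onto $\mathcal K$. Square summable stepsizes stop this motion at a random point, while slower stepsizes let it run for an infinite time.

Two limitations should be noted. When $\Gamma$ is symmetric and $\sum a_k^2=\infty$, the limiting distribution is not determined here, and for $d\le2$ convergence to the factors $1\pm z$ or $1-z^2$ is not excluded. The weak-noise results let $k\to\infty$ before $c\to0$. It would be useful to have estimates uniform in both, and to let $d$ grow.

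## Appendix

Put $m_*=(n+1)(L+2)+L$. Let $\mathcal G$ be generated by the whole input and by $\{\xi_i\}_{i>m_*-L}$. The matrices $A_k$ with $k>m_*$ are $\mathcal G$-measurable.

**LEMMA 6.** *For every $u_0$, a.s. the conditional law of $u_{m_*}$ given $\mathcal G$ gives zero mass to every proper subspace of $\mathbb R^n$.*

*Proof.* Given $\mathcal G$, the vector $G_{0,m_*}u_0$ is a polynomial in $y_{1-L},\dots,y_{m_*-L}$, and these variables have a joint density. It suffices to show that the values of this polynomial span $\mathbb R^n$.

Set all these variables equal to zero except for the $n$ pairs $(y_t,y_{t+1})$ with $t=i(L+2)$, $1\le i\le n$. Different pairs enter different factors, and none enters the last $L$ factors. The product is then $HH_n\cdots H_1$, where $H_i$ is a polynomial in the $i$-th pair and equals $I$ at zero. The matrix $H$ is $\mathcal G$-measurable. It is a.s. invertible, since its determinant is a nonzero polynomial in the last $L$ observations.

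Let $V_i$ be the span of the values of $H_i\cdots H_1u_0$, with $V_0=\mathbb Ru_0$. Then $V_i\supset V_{i-1}$, and equality means that $V_{i-1}$ is invariant under all coefficients of $H_i$. We show that these coefficients generate the full matrix algebra. This implies $V_n=\mathbb R^n$.

The quadratic part of $H_i$ is $-\sum_{k=t}^{t+L+1}a_kA_k$. By (1), $N(x)^\top N(x')=(x^\top x')I-x'x^\top$. The map $S\mapsto(\operatorname{tr}S)I-S$ is invertible for $p\ge2$. Hence the algebra contains

$$D\otimes S\quad(S\text{ symmetric}),\qquad Z\otimes S+Z^\top\otimes S^\top\quad(S\text{ arbitrary}).$$

Here $D=\operatorname{diag}(a_t,\dots,a_{t+L})$, and $Z$ is the lower shift with weights $a_{t+1},\dots,a_{t+L}$.

The algebra contains $(D\otimes I)^{-1}$, and symmetric matrices generate all $p\times p$ matrices. It therefore contains $I\otimes S$ for every $S$. Take $S=E_{12}$ in the second family and multiply by the matrices $I\otimes E_{ij}$. This isolates $Z\otimes I$ and $Z^\top\otimes I$. A shift with nonzero weights and its transpose generate all $(L+1)\times(L+1)$ matrices, and the lemma follows. □
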